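# Sharp Divergence Thresholds for Frozen Adaptive Sampling in Mini-batch SARAH with Barzilai–Borwein Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ada-MB-SARAH-BB method of Yang, Wang, Peng and Zhou samples components in proportion to the norms of their gradient differences at the start of an epoch, and keeps these probabilities throughout the inner loop. We study how long that loop must be to guarantee convergence. Let $m$ be its length, $b$ the batch size, and $\kappa$ the ratio of component smoothness to the strong convexity of the objective.

For large $\kappa$ and every $m$ between $Cb^4\kappa^2$ and $\exp(cb\sqrt\kappa)$, we construct a ridge regression problem on which the expected gradient norm diverges geometrically. Its Hessian is within $1/m$ of the identity, and uniform sampling converges linearly on it. The exponent is sharp: on every sum of convex quadratics with such a Hessian, the method converges linearly in mean once $m\ge\exp(Cb\sqrt\kappa)$. For general smooth components that are as strongly convex as the objective, and for fixed $b\ge3$, the threshold is $\Theta(\kappa^2)$. The original analysis requires order $\kappa^4$ in the worst case.

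**Keywords:** SARAH algorithm, BB step size, Adaptive sampling, Lower bounds

**MSC Classification:** 90C15 · 90C25 · 90C30

## 1 Introduction

Training a regression or classification model often amounts to solving

$$\min_{w}\ P(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where the $f_i$ are smooth and convex and $P$ is strongly convex. A basic example is ridge regression, with $f_i(w)=\frac12(x_i^\top w-y_i)^2+\frac\lambda2\|w\|^2$. We scale (1) so that $P$ is $1$-strongly convex. We write $\kappa$ for a common smoothness bound of the components, and $\lambda\in[0,1]$ for a common strong convexity bound.

SARAH [2] and its mini-batch form [3] compute one full gradient per epoch and then update it recursively during $m$ inner steps. The Barzilai–Borwein (BB) formula [4] was brought into variance reduction by Tan et al. [5] and combined with SARAH in [6, 7]. These analyses use sampling probabilities fixed in advance, and they need loops of length polynomial in $\kappa$.

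Sampling in proportion to known smoothness constants improves the guarantees of variance-reduced methods [8]. Sampling in proportion to the current gradient differences minimizes the variance of a step [9], but computing these probabilities takes a pass over the data. They can instead be learned online [10], derived from safe bounds [11], or recomputed only occasionally. Small probabilities and stale weights are known to be dangerous, and the usual protection is to bound the probabilities from below [12, 13].

Yang, Wang, Peng and Zhou [1] compute the probabilities once per epoch, with no such protection. Their Theorem 2 asserts linear convergence of the resulting method, Ada-MB-SARAH-BB, when $m$ is at least of order $bL_\Omega^2$. Here $L_\Omega=\max_iL_i/(np_i)$, and $L_i$ is the smoothness constant of $f_i$. This quantity depends on the run and can be of order $\kappa^2/\lambda$. In terms of the problem constants, the condition therefore asks for $m$ of order $b\kappa^4/\lambda^2$, and it gives nothing when $\lambda=0$.

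We determine how far this requirement can be reduced. To our knowledge, no lower bound for this sampling rule was previously available. We prove three results.

1) **General components.** The condition $m\ge\max\{2b\kappa,32\kappa^2/\lambda\}$ guarantees linear convergence. For $b\ge3$ and $\kappa\ge48$, the method can diverge whenever $20b\kappa\le m\le\kappa^2/(100b\lambda)$. For fixed $b\geq 3$ the threshold is thus $\Theta(\kappa^2/\lambda)$.

2) **Nearly whitened quadratics.** Suppose the components are convex quadratics, the Hessian of $P$ is within $1/m$ of the identity, and $m\ge Cb^4\kappa^2$. Up to absolute constants, the boundary between guaranteed convergence and possible divergence is
$$\min\Big\{\sqrt\kappa,\ \frac{\kappa^{3/2}}{m\lambda}\Big\}\asymp1+\frac{\ln m}{b}.$$
For $\lambda=0$ and large $\kappa$, the threshold is $m=\exp(\Theta(b\sqrt\kappa))$. It is finite although $L_\Omega$ is unbounded, and it grows exponentially with the batch size. Uniform sampling needs only $m=O(\kappa+b)$.

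3) **Smaller steps.** In the setting of 2), take $\lambda=0$, large $\kappa$ and $m\le e^{\sqrt\kappa}$. With the best damping of the step size, the worst-case number of epochs needed for relative accuracy $\varepsilon$ is $\Theta\big(\frac{\sqrt\kappa}{\ln m}\ln\frac1\varepsilon\big)$. Uniform sampling needs $O(\ln\frac1\varepsilon)$.

In these statements, convergence and divergence refer to the expected gradient norm. The examples depend on the parameters of the method.

Section 2 states the method. Section 3 proves the convergence results, Section 4 gives the matching examples, and Section 5 concludes.

## 2 The Algorithm

### 2.1 Basic assumptions

**Assumption 1.** *Each $f_i$ is $\lambda$-strongly convex, with $0\le\lambda\le1$, and has a $\kappa$-Lipschitz gradient. The function $P$ is $1$-strongly convex and has an $L$-Lipschitz gradient, with $L\le\kappa$.*

The case $\lambda=0$ means that the components are only assumed convex. We use the standard inequality [14, Theorem 2.1.5]

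$$\|\nabla f(w)-\nabla f(w')\|^2\le L_f\,(\nabla f(w)-\nabla f(w'))^\top(w-w'),\tag{2}$$

valid for every convex $f$ with an $L_f$-Lipschitz gradient.

**Assumption 2.** *Each $f_i$ is quadratic with Hessian $A_i$, where $\lambda I\preceq A_i\preceq\kappa I$ and $0\le\lambda\le1$. The mean $A=\frac1n\sum_iA_i$ satisfies $I\preceq A\preceq(1+1/m)I$.*

### 2.2 The Barzilai–Borwein step size

Let $s=\tilde w_{k-1}-\tilde w_{k-2}$ and $y=\nabla P(\tilde w_{k-1})-\nabla P(\tilde w_{k-2})$. Using the convex combination of Dai, Huang and Liu [15], set

$$\eta_k=\frac Tm\Big(\tau\frac{\|s\|^2}{s^\top y}+(1-\tau)\frac{s^\top y}{\|y\|^2}\Big),\qquad\tau\in[0,1],\quad0<T\le b.\tag{3}$$

The method of [1] has $T=b$, and smaller values of $T$ damp its step. By strong convexity and (2),

$$\frac{T}{mL}\le\eta_k\le\frac Tm.\tag{4}$$

We take $\eta_1$ in the same range, and keep the previous step size if $s=0$. All our results hold for every $\tau$.

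### 2.3 The Ada-MB-SARAH-BB method

**Algorithm 1.** Given $\tilde w_0$ and $\eta_1$, repeat the following epoch for $k=1,2,\dots$, stopping if the full gradient vanishes.

1. Set $w_0=\tilde w_{k-1}$ and $v_0=\nabla P(w_0)$. If $k>1$, compute $\eta_k$ by (3).
2. Set $w_1=w_0-\eta_kv_0$, and choose probabilities $p_i\propto\|\nabla f_i(w_1)-\nabla f_i(w_0)\|$.
3. For $t=1,\dots,m-1$, draw a batch $S_t$ of $b$ independent indices from $p$, and set
$$v_t=v_{t-1}+\frac1b\sum_{i\in S_t}\frac{\nabla f_i(w_t)-\nabla f_i(w_{t-1})}{np_i},\qquad w_{t+1}=w_t-\eta_kv_t.$$
4. Set $\tilde w_k=w_m$.

**Remark 1.** This is Algorithm 3 of [1], which computes the probabilities before the inner loop, when only $w_0$ and $w_1$ are available. The weight $1/(np_i)$ multiplies the whole gradient difference, as in equation (16) of [1]. We read its placement in their equation (18) as a misprint. Our lower bounds do not concern probabilities recomputed at every inner step.

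Under Assumption 2, an epoch is homogeneous in its initial gradient $g=v_0$, so we may take $\|g\|=1$. Write $\eta=\eta_k$ and $g^+=\nabla P(w_m)$, and put

$$\beta_i=\|A_ig\|,\qquad\bar\beta=\frac1n\sum_i\beta_i,\qquad\hat A_t=\frac1b\sum_{i\in S_t}\frac{A_i}{np_i}.$$

Then

$$np_i=\beta_i/\bar\beta,\qquad v_t=(I-\eta\hat A_t)v_{t-1},\qquad g^+=g-\eta A\sum_{t=0}^{m-1}v_t.\tag{5}$$

Since $\|A_iu\|^2\le\kappa\,u^\top A_iu$, we have

$$\frac1n\sum_i\|A_iu\|\le\sqrt{2\kappa}\,\|u\|\quad\text{for all }u,\qquad1\le\bar\beta\le\sqrt{2\kappa}.\tag{6}$$

**Remark 2.** Theorems 2 and 4 use (3) only through the bounds $T/(2m)\le\eta_k\le T/m$. They also hold for constant step sizes in this range.

## 3 Convergence Analysis

### 3.1 Strongly convex components

The first lemma adapts the variance estimate of Nguyen et al. [2] to weighted batches. It bounds the last inner iterate directly. We do not use the rate $1/b$ stated in [1], whose derivation treats that iterate as a uniformly chosen one.

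**Lemma 1.** *Suppose Assumption 1 holds and $T=b$. Consider an epoch with any probabilities satisfying $\kappa/(np_i)\le K$ for all $i$. If $m\ge\max\{2bL,32K\}$, then*

$$\mathbb E\|\nabla P(w_m)\|^2\le\Big(1-\frac{b}{4(b+L)}\Big)^2\|v_0\|^2.$$

*Proof.* Define $v_m$ using one additional batch. Put

$$\Delta_t=\nabla P(w_t)-\nabla P(w_{t-1}),\qquad q_t=-\Delta_t^\top v_{t-1},\qquad\nu=\eta K/b.$$

Strong convexity gives $q_t\ge\eta\|v_{t-1}\|^2$, and (2) gives $\|\Delta_t\|^2\le\eta Lq_t$. Conditionally on the past, $v_t-v_{t-1}$ has mean $\Delta_t$. By (2) for the components, its variance is at most

$$\frac1b\sum_i\frac{\|\nabla f_i(w_t)-\nabla f_i(w_{t-1})\|^2}{n^2p_i}\le\nu q_t.$$

Since $\eta L+\nu\le1$, it follows that

$$\mathbb E\|v_t\|^2\le\mathbb E\|v_{t-1}\|^2-\mathbb Eq_t\le(1-\eta)\,\mathbb E\|v_{t-1}\|^2.$$

Define $D$ by $\mathbb E\|v_m\|^2=(1-D)\|v_0\|^2$. By (4),

$$D\ge\frac{m\eta}{1+m\eta}\ge\max\Big\{\frac{b}{b+L},\frac{m\eta}{2b}\Big\}.$$

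In particular, $\nu\le2DK/m\le D/16$. The error $v_t-\nabla P(w_t)$ is a martingale starting at zero, so

$$\mathbb E\|v_m-\nabla P(w_m)\|^2\le\nu\sum_{t=1}^m\mathbb Eq_t\le\nu D\|v_0\|^2.$$

The claim follows from Minkowski's inequality and $\sqrt{1-D}+\sqrt{\nu D}\le1-D/4$. □

**Theorem 1.** *Suppose Assumption 1 holds with $\lambda>0$, and let $T=b$. If $m\ge\max\{2bL,\,32\kappa^{3/2}L^{1/2}/\lambda\}$, then Algorithm 1 satisfies*

$$\mathbb E\|\nabla P(\tilde w_k)\|^2\le\Big(1-\frac b{4(b+L)}\Big)^{2k}\|\nabla P(\tilde w_0)\|^2.$$

*With uniform probabilities, the same bound holds for every $\lambda\ge0$ when $m\ge\max\{2bL,32\kappa\}$.*

*Proof.* Each norm $\|\nabla f_i(w_1)-\nabla f_i(w_0)\|$ is at least $\lambda\|w_1-w_0\|$. By (2) and the Cauchy–Schwarz inequality, their mean is at most $\sqrt{\kappa L}\,\|w_1-w_0\|$. Lemma 1 therefore applies in every epoch with $K=\kappa\sqrt{\kappa L}/\lambda$. For uniform probabilities, take $K=\kappa$. □

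### 3.2 Nearly whitened quadratics

Here $\lambda$ may vanish. Let $C_0\ge10^6$ be an absolute constant, large enough for Lemma 4 below. We assume

$$m\ge C_0b^4\kappa^2,\tag{7}$$

and define

$$z=\min\Big\{\sqrt\kappa,\ \frac{T\kappa^{3/2}}{bm\lambda}\Big\},\tag{8}$$

with $z=\sqrt\kappa$ when $\lambda=0$. The cap $\sqrt\kappa$ appears because sampling probabilities cancel from first moments.

**Lemma 2.** *Suppose Assumption 2 and (7) hold, and $\|g\|=1$. Put $\bar v_t=(1-\eta)^tg$ and $e_t=v_t-\bar v_t$. For $t<m$,*

$$\mathbb E\|e_t\|\le\sqrt{5b\kappa/m}\;\exp\big(T(3z-\tfrac12)_+\big).$$

*Proof.* By (5), $e_0=0$ and

$$e_t=(I-\eta\hat A_t)e_{t-1}-\eta(\hat A_t-I)\bar v_{t-1}.\tag{9}$$

Every index that can be drawn satisfies $\|A_ig\|/(np_i)=\bar\beta$. Also $\mathbb E\hat A_tg=Ag$, since $p_i=0$ only when $A_ig=0$.

*Case 1: $z=\sqrt\kappa$.* The vector $N_t=\eta\sum_{j=1}^t(\hat A_j-I)\bar v_{j-1}$ is a sum of independent terms. Its mean has norm at most $1/m$, and its variance is at most $m\eta^2\bar\beta^2/b\le2b\kappa/m$. Hence $\mathbb E\|N_t\|\le\sqrt{3b\kappa/m}$.

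For every fixed $u$, (6) gives $\mathbb E\|\hat A_ju\|\le\sqrt{2\kappa}\|u\|$. Summing (9) therefore yields

$$\mathbb E\|e_t\|\le\sqrt{3b\kappa/m}+\eta\sqrt{2\kappa}\sum_{j<t}\mathbb E\|e_j\|.$$

By induction, $\mathbb E\|e_t\|\le\sqrt{3b\kappa/m}\,e^{\sqrt2\,Tz}$. This suffices because $z\ge1$.

*Case 2: $z<\sqrt\kappa$.* Now $\lambda>0$ and $np_i\ge\lambda/\sqrt{2\kappa}$, so $\mathbb E\hat A_t=A$. The conditional mean of (9) has norm at most $(1-\eta)\|e_{t-1}\|+\eta/m$. Its squared norm is thus at most $(1-\eta)\|e_{t-1}\|^2+\eta/m^2$. The conditional variance is at most

$$\frac{2\eta^2}b\Big(\frac{\sqrt2\,\kappa^{3/2}}\lambda\,e_{t-1}^\top Ae_{t-1}+\bar\beta^2\Big)\le6\eta z\|e_{t-1}\|^2+\frac{4\eta\kappa}m.$$

Consequently,

$$\mathbb E\|e_t\|^2\le\big(1+\eta(6z-1)\big)\mathbb E\|e_{t-1}\|^2+5\eta\kappa/m.$$

Iterating gives $\mathbb E\|e_t\|^2\le(5b\kappa/m)\exp(T(6z-1)_+)$. □

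**Theorem 2.** *Suppose Assumption 2 and (7) hold. If*

$$z\le\frac1{50}\Big(1+\frac{\ln m}T\Big),$$

*then, from every starting point,*

$$\mathbb E\|\nabla P(\tilde w_k)\|\le\Big(1-\frac{\min\{1,T\}}{12}\Big)^k\|\nabla P(\tilde w_0)\|.$$

*In particular, $\tilde w_k$ converges almost surely to the minimizer.*

*Proof.* Let $M=m/(b^3\kappa)$. By (7), $M\ge\max\{10^6,m^{1/4}\}$. The exponential in Lemma 2 is therefore at most $m^{3/50}\le M^{1/4}$.

Put $D=1-(1-\eta)^m$. Then $D\ge1-e^{-T/2}\ge\min\{1,T\}/3$, and so $T\le3bD$. By (5), $g^+=g-DAg-\eta A\sum_{t<m}e_t$. Hence

$$\mathbb E\|g^+\|\le1-D+\frac Dm+6bD\sqrt{\frac{5b\kappa}m}\,M^{1/4}=1-D\Big(1-\frac1m-\frac{6\sqrt5}{M^{1/4}}\Big)\le1-\frac D4.$$

Apply this conditionally in each epoch. The expected gradient norms are summable, which gives almost sure convergence. □

## 4 Lower Bounds

### 4.1 A one-dimensional example

In the first example, one component carries most of the curvature along the path. It has little curvature on the short interval where the probabilities are measured.

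**Theorem 3.** *Let $T=b\ge3$, $\kappa\ge48$, $0\le\lambda\le1$ and*

$$20b\kappa\le m\le\frac{\kappa^2}{100b\lambda},$$

*with no upper restriction when $\lambda=0$. There is a problem on $\mathbb R$ satisfying Assumption 1 such that, for $\tilde w_0=1$ and $\eta_1=b/(10m)$,*

$$\mathbb E|P'(\tilde w_k)|\ge(9/8)^k|P'(\tilde w_0)|\qquad\text{for all }k.$$

*When $\lambda=0$, the iterates diverge with probability one.*

*Proof.* Put $\delta=b/m$ and $n=\lfloor\kappa/12\rfloor$. For a parameter $\rho\in[3/2,b]$, define

$$J=\bigcup_{j\in\mathbb Z}(-\rho)^j[1-\delta,1],\qquad\chi(w)=\int_0^w\mathbf 1_J.$$

The function $\chi$ is jointly continuous in $(\rho,w)$, and $\chi(-\rho w)=-\rho\chi(w)$. Summing a geometric series gives

$$|\chi(w)|\le\frac{\delta|w|}{(1-\delta)(1-\rho^{-2})}\le\frac{|w|}{10\kappa}.$$

Define the components by

$$f_i'(w)=\lambda w+(\kappa-\lambda)\chi(w)\quad(i<n),\qquad f_n'(w)=\lambda w+n\gamma\,(w-\chi(w)),$$

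where $\gamma$ is chosen so that $P'(1)=10$. The bound on $\chi$ gives $8\le\gamma\le11$. All slopes of the $f_i'$ thus lie in $[\lambda,\kappa]$, and all slopes of $P'$ are at least $8$. Assumption 1 holds with $L=\kappa$.

The first step goes from $1$ to $1-\delta$ and stays in $J$. Therefore

$$p_n=\frac{\lambda}{(n-1)\kappa+\lambda}\le\frac{24\lambda}{\kappa^2},\qquad a:=\frac1{np_1}\le1.$$

With probability at least $1-mbp_n\ge3/4$, index $n$ is never drawn in the epoch. On this event the recursion telescopes to $v_t=10-a(f_1'(1)-f_1'(w_t))$.

For $s\ge0$ we have $0\le f_1'(1)-f_1'(1-s)\le1.1s+0.2$. By induction, $s_t=1-w_t$ is nonnegative and satisfies

$$(1-1.1\eta)s_t+9.8\eta\le s_{t+1}\le s_t+10\eta.$$

Since $m\eta=b/10\ge0.3$,

$$\frac52<\frac{9.8}{1.1}(1-e^{-0.33})\le s_m\le b.$$

Thus $\rho\mapsto-w_m$ is a continuous map of $[3/2,b]$ into itself. Choose $\rho$ to be a fixed point, so that $w_m=-\rho$.

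We have $P'(-\rho)=-10\rho$, so (3) returns $\eta_2=b/(10m)$. Since $f_i'(-\rho w)=-\rho f_i'(w)$, the next epoch is a scaled copy of the first. Hence $\tilde w_k=(-\rho)^k$ with probability at least $(3/4)^k$, and with probability one if $\lambda=0$. Both claims follow from $\rho\ge3/2$. □

### 4.2 A ridge regression example

We split the features into two blocks. When the gradient lies almost entirely in one block, rows from the other block are drawn rarely and receive large weights. Each such draw can only expand that block of $v_t$, apart from a small effect of the regularizer. By the end of the epoch the blocks have exchanged roles, and the process repeats.

We first need a well-spread set of directions.

**Lemma 3.** *For $d\ge3$ and $m\ge1$, there is a finite multiset $\Theta$ of unit vectors in $\mathbb R^d$ such that:*

*(i) $|\Theta|^{-1}\sum_{\theta\in\Theta}\theta\theta^\top=I/d$;*

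*(ii) for every unit vector $u$ and every $\alpha\ge1/m$, the fraction of $\Theta$ with $|\theta^\top u|\le\alpha/\sqrt d$ is at most $2\alpha$.*

*Proof.* For $\theta$ uniform on the sphere, the density of $\theta^\top u$ is at most $\sqrt{d/(2\pi)}$. The slab in (ii) therefore has measure at most $0.8\alpha$.

Partition the sphere into finitely many cells of diameter at most $1/(m\sqrt d)$, and choose a point in each. Give these points rational weights that sum to one and are at most $1.25$ times the cell measures. The resulting multiset gives the slab weight at most $\alpha+1/m\le2\alpha$. Taking its images under all signed coordinate permutations preserves (ii) and gives (i). □

Assume (7) and

$$z\ge C_0\Big(1+\frac{\ln m}T\Big).\tag{10}$$

Since $z\le\sqrt\kappa$, this implies $\kappa\ge C_0^2$ and $T\ge\kappa^{-1/2}$. Increasing $\lambda$ only strengthens Assumption 2, so we may take $\lambda=T\kappa^{3/2}/(bmz)$, which leaves $z$ unchanged. Then

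$$\frac{2\kappa}{m^2}\le\lambda\le\frac{\kappa^{3/2}}m\le\frac12,\qquad\frac1{m^2}\le\eta\le\frac bm.\tag{11}$$

Set

$$d=\lfloor\kappa/7\rfloor,\qquad r^2=(1-\lambda)(2+m^{-2})d\in[d,3d],\qquad\sigma=(1-\lambda)/m^2.$$

For each $\theta\in\Theta$, the data set contains the following rows $x_i\in\mathbb R^d\times\mathbb R^d$:

- $m^2$ copies of $r(\theta,0)$, called type 1;
- $m^2$ copies of $r(0,\theta)$, called type 2;
- one copy of $r(\theta,\theta)$, called type 3.

Fix a unit vector $u_0\in\mathbb R^d$. Let $y_i=x_i^\top(u_0,0)$ and $f_i(w)=\frac12(x_i^\top w-y_i)^2+\frac\lambda2\|w\|^2$. Then $\lambda I\preceq A_i\preceq(6d+1)I\preceq\kappa I$, and

$$A=I+\sigma\begin{pmatrix}I&I\\I&I\end{pmatrix}.\tag{12}$$

Thus Assumption 2 holds. Write vectors in blocks as $g=(g',g'')$, and define the open cone

$$\mathcal C_1=\{g:\ \tfrac\sigma2\|g'\|<\|g''\|<2\sigma\|g'\|\}.$$

Let $\mathcal C_2$ be its image under exchange of the blocks. Note that $\nabla P(0)=-((1-\lambda+\sigma)u_0,\ \sigma u_0)\in\mathcal C_1$.

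**Lemma 4.** *There is an absolute constant $c>0$ such that the following holds when $C_0$ is large enough. If an epoch starts with gradient $g\in\mathcal C_1$, then with probability at least $1-C_0b^3\kappa^2/(2m)$,*

$$g^+\in\mathcal C_2\qquad\text{and}\qquad\|g^+\|\ge e^{cTz}\|g\|\ge m\|g\|.$$

*The same holds with the cones exchanged.*

*Proof.* The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants independent of $C_0$. Normalize $\|g\|=1$, so that $\|g'\|\ge1/2$ and $\sigma/4\le\|g''\|\le2\sigma$.

*Step 1: probabilities and weights.* A type 1 row has $\beta_i\ge r^2|\theta^\top g'|$. At least a third of the rows have type 1, so Lemma 3(ii) with $\alpha=1/4$ gives $\bar\beta\ge\sqrt d/48$. With (6), this shows $\bar\beta\asymp\sqrt\kappa$. For a type 2 row, (11) gives $\lambda\le\beta_i\le\lambda+2\kappa\sigma\le2\lambda$.

A draw of index $i$ contributes $h_iA_i$ to $\eta\hat A_t$, where $h_i=\eta\bar\beta/(b\beta_i)$. Hence

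$$h_ir^2\asymp z\qquad\text{for every type 2 row}.\tag{13}$$

For any submultiset $\Theta'\subseteq\Theta$, a single draw satisfies

$$\Pr(\text{type 2 with }\theta\in\Theta')\asymp\frac{\lambda}{\sqrt\kappa}\frac{|\Theta'|}{|\Theta|}=\frac{T\kappa}{bmz}\frac{|\Theta'|}{|\Theta|}.\tag{14}$$

*Step 2: exceptional events.* Put $\rho_t=\lambda\sum_{i\in S_t}h_i$, so that $\mathbb E\rho_t=\lambda\eta$. Before drawing $S_t$, choose two unit vectors in $\mathbb R^d$. The first, $u_t$, is the direction of $v''_{t-1}$, or is arbitrary if that vector vanishes. The second, $\xi_t$, is orthogonal to both $v''_{t-1}$ and $\sum_{j<t}v''_j$.

Call a draw in step $t$ *strong* if it has type 2 and $|\theta^\top u_t|>1/(4\sqrt d)$. We exclude six events.

(a) *A type 3 row is drawn.* Each draw does so with probability at most $\kappa/m^2$, so this event has probability at most $b\kappa/m$.

(b) *Some batch contains two type 2 draws.* By (14), the probability is $\lesssim b^2\kappa^2/m$.

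(c) *The sum $\sum_t\rho_t$ exceeds $1/2$.* By Markov's inequality and (11), the probability is at most $2b\kappa^{3/2}/m$.

(d) *A type 1 row with $h_ir^2>1/b$ is drawn.* Such a row has $\beta_i<\eta\bar\beta r^2$. It therefore satisfies both $|\theta^\top g'|<\eta\bar\beta$ and $np_i\le b\kappa/m$. By Lemma 3(ii) with $\alpha=3b\kappa/m$, these rows form a fraction at most $6b\kappa/m$ of the data. Summing over the draws bounds the probability by $6b^3\kappa^2/m$.

(e) *A type 2 draw in some step $t$ has $\min\{|\theta^\top u_t|,|\theta^\top\xi_t|\}\le1/(m\sqrt d)$.* By (14) and Lemma 3(ii), the probability is $\lesssim b\kappa/m$.

(f) *There are fewer than $c_1T\kappa/z$ strong draws*, where $c_1>0$ is a small absolute constant. Conditionally on earlier draws, each draw is strong with probability $\gtrsim T\kappa/(bmz)$. The number of strong draws thus dominates a binomial variable with mean $\asymp T\kappa/z$. Since $T\kappa/z\ge Tz\ge C_0\ln m$, Chernoff's bound makes the probability at most $1/m$.

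The union of these events has probability $\lesssim b^3\kappa^2/m$. This is at most $C_0b^3\kappa^2/(2m)$ for large $C_0$. From now on, assume that none of them occurs.

*Step 3: the first block stays bounded.* By (a), the matrices $\hat A_t$ are block diagonal. By (c) and (d), the first block of $\eta\hat A_t$ has eigenvalues in $[0,3/2]$. Hence $\|v'_t\|\le1$ for all $t$.

*Step 4: the second block grows.* A step without a type 2 draw gives $v''_t=(1-\rho_t)v''_{t-1}$. By (b), every other step has exactly one such draw, and

$$v''_t=(1-\rho_t)(I-z_t\theta\theta^\top)v''_{t-1},\qquad z_t=\frac{h_ir^2}{1-\rho_t}.$$

By (10) and (13), $z_t\asymp z$ and $z_t\ge4$. The identity

$$\|(I-z_t\theta\theta^\top)v\|^2=\|v\|^2+z_t(z_t-2)(\theta^\top v)^2$$

shows that this matrix never decreases the norm. For a strong draw, it multiplies the squared norm by at least $1+z_t^2/(32d)$. The logarithm of this factor is $\gtrsim z^2/\kappa$, because $z^2\le\kappa$. Also $\prod_t(1-\rho_t)\ge1/2$ by (c).

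Let $t_*$ be the last step with a type 2 draw. By (f), at least $c_1T\kappa/z-1\ge c_1T\kappa/(2z)$ strong draws precede it. For an absolute constant $c_2>0$, we obtain

$$\|v''_{t_*-1}\|\ge\tfrac12\|g''\|e^{c_2Tz}\ge\frac{e^{c_2Tz}}{16m^2}.$$

*Step 5: the growth survives summation.* Put $V=\eta\sum_{t<m}v_t$. Step 3 gives $\|V'\|\le b$.

The vector $\xi_{t_*}$ is orthogonal to $\sum_{t<t_*}v''_t$ and to $v''_{t_*-1}$. For $t\ge t_*$, the vector $v''_t$ is a positive multiple of $v''_{t_*}$. Using (e), (11) and (13) for the last type 2 draw,

$$\|V''\|\ge\eta\,|\xi_{t_*}^\top v''_{t_*}|=\eta h_ir^2\,|\theta^\top\xi_{t_*}|\,|\theta^\top v''_{t_*-1}|\ge\frac{e^{c_2Tz}}{16dm^6}\ge m^4e^{c_2Tz/2}.$$

The last inequality holds for large $C_0$, since $16d\le m$ and $Tz\ge C_0\ln m$.

Finally, (5) and (12) give

$$g^+=-\big(\sigma V'',\ (1+\sigma)V''\big)+R,\qquad\|R\|\le1+2b\le m.$$

Since $\sigma\|V''\|\ge m^2/2$, the two blocks of $g^+$ have norms $\sigma\|V''\|$ and $\|V''\|$, up to relative errors of at most $2/m$. Thus $g^+\in\mathcal C_2$ and $\|g^+\|\ge e^{c_2Tz/2}\ge m$. The family of Hessians is symmetric under exchange of the blocks, which gives the other case. □

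**Theorem 4.** *Suppose (7) and (10) hold. There is a ridge regression problem of dimension at most $\kappa$ that satisfies Assumption 2 and has the following property. For every $\tilde w_0$ in an open set containing the origin, and every $k$,*

$$\Pr\Big[\|\nabla P(\tilde w_j)\|\ge e^{cTz}\|\nabla P(\tilde w_{j-1})\|\ \text{ for }1\le j\le k\Big]\ge\Big(1-\frac{C_0b^3\kappa^2}{2m}\Big)^k.$$

*Moreover, $\mathbb E\|\nabla P(\tilde w_k)\|\ge(m/2)^k\|\nabla P(\tilde w_0)\|$.*

*Proof.* Take the starting points with $\nabla P(\tilde w_0)\in\mathcal C_1$, and apply Lemma 4 conditionally in successive epochs. By (7), each application succeeds with probability at least $1/2$. Each success multiplies the gradient norm by at least $m$. □

The growth is typical behavior: with probability at least $1/2$, it continues for $\lfloor m/(C_0b^3\kappa^2)\rfloor$ epochs.

**Corollary 1.** *Let $T=b$ and $\lambda=0$, and suppose (7) holds. If $\ln m\ge50b\sqrt\kappa$, Algorithm 1 converges linearly in mean on every problem satisfying Assumption 2. If $\kappa\ge4C_0^2$ and $\ln m\le b\sqrt\kappa/(2C_0)$, it diverges in mean on one such problem.*

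*Proof.* Apply Theorems 2 and 4 with $z=\sqrt\kappa$. □

**Corollary 2.** *Let $\lambda=0$, $\kappa\ge4C_0^2$, $C_0b^4\kappa^2\le m\le e^{\sqrt\kappa}$ and $0<\varepsilon\le1/2$. Consider the worst-case number of epochs needed under Assumption 2 to reach $\mathbb E\|\nabla P(\tilde w_k)\|\le\varepsilon\|\nabla P(\tilde w_0)\|$. Its infimum over $T\in(0,b]$ is*

$$\Theta\Big(\frac{\sqrt\kappa}{\ln m}\ln\frac1\varepsilon\Big).$$

*Proof.* Theorem 2 with $T=\ln m/(50\sqrt\kappa)$ gives the upper bound. If $T\ge2C_0\ln m/\sqrt\kappa$, Theorem 4 gives a problem on which the accuracy is never reached. For smaller $T$, take every $f_i(w)=\frac12\|w\|^2$. Each epoch then multiplies the gradient by at least $(1-T/m)^m\ge e^{-2T}$, so at least $\ln(1/\varepsilon)/(2T)$ epochs are needed. □

### 4.3 Failure of mean-square convergence

The guarantee in [1] concerns squared gradient norms. When $\lambda=0$, Theorem 2 cannot be strengthened to that form, however long the loop is. A related gap between pathwise and moment stability occurs for SGD with large steps [16].

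**Theorem 5.** *Let $T=b$ and $m\ge\max\{5,b\}$. On $\mathbb R^2$, take $f_1(x,y)=x^2$ and $f_2(x,y)=y^2$, with $\eta_1=b/m$. For a nonempty open set of starting points,*

$$\mathbb E\|\nabla P(\tilde w_k)\|^2\ge2^k\|\nabla P(\tilde w_0)\|^2\qquad\text{for all }k.$$

*Proof.* Here $A=I$, so every step size is $\eta=b/m$. Up to scaling, signs and exchange of coordinates, let $g=(1,a)$ with $a>0$ small. Then $p=(1,a)/(1+a)$. A draw of index 1 adds $(1+a)/m$ to the first diagonal entry of $\eta\hat A_t$. A draw of index 2 adds $(1+a)/(ma)$ to the second.

For $j\in\{3,4\}$, let $E_j$ be the event that index 2 is drawn exactly once in each of steps $1,2,j$, and never otherwise. As $a\to0$, we have $\Pr(E_j)\sim b^3a^3$. On $E_j$, the second coordinate of $g^+$ is asymptotic to $\eta(m-j)m^{-3}a^{-2}$, and the first is a polynomial $\pi_j(a)$.

The first coordinates of $v_t$ on the two events differ only at $t=3$. This gives

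$$\pi_4(0)-\pi_3(0)=\frac\eta m\Big(1-\frac{b-1}m\Big)^2\ne0.$$

Fix $j$ with $\pi_j(0)\ne0$. There is then an $a_0>0$ such that two properties hold for all $a\in(0,a_0)$. First, on $E_j$ the new gradient has the same form, with the coordinates exchanged and a new ratio in $(0,a_0)$. Second, $\Pr(E_j)\|g^+\|^2\ge2\|g\|^2$, because the left side is of order $1/a$. Iterating along these events proves the claim. □

## 5 Conclusions

We located the inner loop lengths at which frozen adaptive sampling becomes reliable. For general smooth components and fixed $b\ge3$, the threshold is $\Theta(\kappa^2/\lambda)$. For nearly whitened convex quadratics and large $\kappa$, it is $\exp(\Theta(b\sqrt\kappa))$ in mean, and there is no finite threshold in mean square. The usual defensive mixture [12] removes these losses: with probabilities $p_i/2+1/(2n)$, Lemma 1 applies with $K=2\kappa$.

Three questions remain open. Theorems 1 and 3 differ by a factor of order $b$, and Theorem 3 excludes $b=1,2$. Theorem 4 proves divergence in mean and long-lasting growth with high probability, but does not decide the almost sure limit. Finally, we do not know whether a finite threshold in mean exists for convex quadratic sums that are far from whitened.

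## References

[1] Yang Y M, Wang F S, Peng Z, Zhou X J. A mini-batch stochastic recursive gradient method with Barzilai-Borwein step-size for machine learning. Research Square preprint, doi:10.21203/rs.3.rs-3129748/v1 (2023)

[2] Nguyen L M, Liu J, Scheinberg K, Takáč M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In: ICML, pp. 2613–2621 (2017)

[3] Nguyen L M, Liu J, Scheinberg K, Takáč M. Stochastic recursive gradient algorithm for nonconvex optimization. arXiv:1705.07261 (2017)

[4] Barzilai J, Borwein J M. Two-point step size gradient methods. IMA Journal of Numerical Analysis 8(1), 141–148 (1988)

[5] Tan C, Ma S, Dai Y H, Qian Y. Barzilai-Borwein step size for stochastic gradient descent. In: NIPS (2016)

[6] Li B, Wang L, Giannakis G B. Almost tune-free variance reduction. arXiv:1908.09345 (2019)

[7] Liu Y, Wang X, Guo T. A linearly convergent stochastic recursive gradient method for convex optimization. Optimization Letters 14(8), 2265–2283 (2020)

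[8] Xiao L, Zhang T. A proximal stochastic gradient method with progressive variance reduction. SIAM Journal on Optimization 24(4), 2057–2075 (2014)

[9] Shen Z, Qian H, Zhou T, Mu T. Adaptive variance reducing for stochastic gradient descent. In: IJCAI, pp. 1990–1996 (2016)

[10] Zhao B, Lyu B, Kolar M. L-SVRG and L-Katyusha with adaptive sampling. arXiv:2201.13387 (2022)

[11] Stich S U, Raj A, Jaggi M. Safe adaptive importance sampling. In: NIPS (2017)

[12] Hesterberg T. Weighted average importance sampling and defensive mixture distributions. Technometrics 37(2), 185–194 (1995)

[13] Alain G, Lamb A, Sankar C, Courville A, Bengio Y. Variance reduction in SGD by distributed importance sampling. arXiv:1511.06481 (2015)

[14] Nesterov Y. Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)

[15] Dai Y H, Huang Y, Liu X W. A family of spectral gradient methods for optimization. Computational Optimization and Applications 74(1), 43–65 (2019)

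[16] Gürbüzbalaban M, Şimşekli U, Zhu L. The heavy-tail phenomenon in SGD. In: ICML (2021)
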